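\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\hF}{\widehat F}
\newcommand{\tF}{\widetilde F}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

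\title{Dimension-Free Inference From Random Restarts\\ When Equations Are Exchangeable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agreement among random restarts of a solver is often offered as evidence that an equilibrium is unique. This reasoning misses equilibria with small basins, and with $d$ unknowns even a very stable equilibrium can have a basin that is exponentially small in $d$. We study fixed-point systems on compact action spaces whose equations are exchangeable and whose modulus of continuity does not depend on $d$. We assume no contraction, monotonicity, or parametric form. Two results hold with probability exponentially close to one in $d$. First, an equilibrium that attracts a ball of fixed radius at a fixed rate also attracts a randomly shuffled start with a similar histogram. A number of restarts independent of $d$ therefore finds all such equilibria, and this number is optimal up to a constant factor in the radius. Second, if restarts with sufficiently varied histograms agree after a fixed number of steps, then the problem has no equilibrium far from their output in average distance. With finitely many actions this covers every equilibrium, stable or not. With a continuum of actions it covers equilibria that are stable under a second, prespecified solver and, in smooth scalar models with idiosyncratic shocks, those whose Jacobian rows have Euclidean norm at most one. Varying the histogram is essential: uniform restarts can fail for exponentially many runs.
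\end{abstract}

\section{Introduction}
Large equilibrium models are usually solved by iteration, and usually without a proof of uniqueness. A common substitute is to restart the iteration from many points and report that the answer never changed \citep[e.g.,][]{pakes}. \citet{nc} give this practice a statistical foundation. They show how agreement changes beliefs about the basin of the observed outcome and about other outcomes that the solver can reach. Three obstacles separate those conclusions from the one the practitioner wants:

\begin{itemize}
\item An equilibrium may have a basin of size zero. Restarts then never return it, so the evidence concerns the solver and not the problem.
\item Stability does not make a basin large. A small ball in a space of $d$ prices or actions has exponentially small mass, so a thousand restarts may say nothing about it.
\item Basin sizes depend on the law of the starting points, and it is unclear which law to use.
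\end{itemize}

These obstacles cannot be removed for arbitrary problems, since a map can be altered on a ball that no run visits. We show that they can be largely removed by one symmetry of the prior. Write the problem as $x_i=F_i(x)$ for $i=1,\dots,d$, and suppose that the functions $F_1,\dots,F_d$ are exchangeable, possibly only within finitely many observed groups. This holds, for example, when agents draw their payoffs and the people they respond to independently from a common law. The law itself can be arbitrary and unknown. We also require a modulus of continuity that does not depend on $d$.

Our first result turns local stability into global attraction. Suppose that an equilibrium attracts every profile within average distance $r$, at a rate that does not depend on $d$. Theorem~\ref{thm:basin} shows that, with overwhelming probability, it also attracts a shuffled start whose \emph{histogram} is within $r'<r$ of its own. Such a start may be wrong about nearly every agent. The search for stable equilibria thus takes place in the space of histograms, whose size at a given resolution is bounded in $d$. With binary actions, one group and $d$ large, eleven starts find every equilibrium that recovers at a given rate from deviations by five percent of the agents.

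Our second result passes from the solver to the problem. Suppose that restarts with sufficiently varied histograms agree to within $\varepsilon$ after $m$ steps. Theorem~\ref{thm:unique} shows that, outside an event of exponentially small probability, there is no equilibrium farther than $4\varepsilon$ from their output. With finitely many actions this includes unstable equilibria, which no run need ever approach. With a continuum of actions it includes the two classes in Definition~\ref{def:covered}(b) and (c). The number of restarts again does not depend on $d$.

Both results prescribe a restart law: draw a distribution of actions first, and then draw the coordinates from it. The customary choice, independent uniform coordinates, gives every start almost the same histogram. Within our own model it can miss a stable equilibrium for exponentially many runs (Example~\ref{ex:uniform}).

Section~\ref{sec:related} discusses related methods, and Section~\ref{sec:strategy} explains the argument. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:inference} states the results. Section~\ref{sec:application} checks the assumptions for two kinds of network games. Sections~\ref{sec:limits} and~\ref{sec:conclusion} give limitations and conclusions. The appendices contain complete proofs.

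\section{Related Methods}\label{sec:related}

\paragraph{Inference From Solver Output}
\citet{boender} and \citet{nc} place priors on the number and sizes of basins. Their conclusions therefore concern outcomes that restarts can reach. \citet{kubler} certifies uniqueness with high posterior probability through Gaussian-process surrogates, when equilibria have a low-dimensional parametrization. We do not assume such a parametrization, and we place no prior on basin sizes. We derive a lower bound on them.

\paragraph{Equilibria of Large Random Systems}
Limit theorems for equilibria on large networks typically rely on contraction or monotonicity \citep{parise,amini}. Outside those cases, equilibria have been counted in particular ensembles. Examples are sparse Boolean networks \citep{samuelsson,marcus} and Gaussian vector fields \citep{fk,bfk}. The Boolean calculations relate fixed points to a mean-field map, and they are the closest precedent for the finite-action case of Theorem~\ref{thm:unique}. For recursions on trees, \citet{aldous} connect the merging of two independently initialized solutions with the solution being determined by the primitives. We know of no earlier result showing, for a general class of non-monotone and non-contractive systems, that boundedly many restarts find all stable equilibria.

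\paragraph{Tools}
Comparing an iteration with one that is redrawn at each step is the annealed approximation of \citet{derrida}. Averaging a count over a uniform permutation is the uniform-interleaver argument of \citet{benedetto}. We also use the random partitions of \citet{ckr} and a chain argument modeled on path coupling \citep{bubley}. Exterior powers are used to average determinants over permutations in \citet{hps}. Our main technical step is to show that the annealed approximation remains valid when started from an equilibrium, although the equilibrium depends on the whole system.

\section{Statistical strategy}\label{sec:strategy}

\subsection{Problems and Solvers}
An exact identity shows why runs of a solver can reveal equilibria that they never approach.

\begin{example}[Counting equilibria with one solver step]\label{ex:count}
Let $\Phi:\{0,1\}^d\to\{0,1\}^d$ be any map. Let $F=\pi\circ\Phi$, where $\pi$ is a uniform permutation of the coordinates. Write $X_k$ for the set of profiles with $k$ ones. Then
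\[
\EE\,\#\{x\in X_k:F(x)=x\}=\frac1{|X_k|}\sum_{x\in X_k}\mathbb I\{\Phi(x)\in X_k\}.
\]
The left side counts solutions of the problem, whether stable or not. The right side is the probability that one solver step, from a random start with $k$ ones, leaves the number of ones unchanged.
\end{example}

The identity works because an equilibrium can be read off from its own image. The sum over exponentially many candidates then becomes a sum of probabilities of disjoint outcomes.

\subsection{Statistical Reduction}
We extend this observation to lists of evaluations of $F$. Suppose that the inputs in a list can be recovered from its outputs, up to a small exponential number of choices. We show that the list then has the same joint statistics as if its inputs had been chosen without knowledge of $F$.

With finitely many actions, an equilibrium together with a solver run is such a list. With a continuum of actions we must round, and a rounded equilibrium is no longer a fixed point. Stability repairs this. A coarse rounding of the equilibrium is carried by the solver to a very accurate approximation, and from that approximation the coarse rounding can almost be recovered.

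The outcome is that an equilibrium behaves like one more restart with the same histogram. Both theorems follow from this.

\section{Model}\label{sec:model}

\subsection{Exchangeable Equations}
Let $(A,\rho)$ be a compact metric space of actions, with diameter at most one. A profile is an element of $X=A^d$. We write
\[
\|x-y\|:=\frac1d\sum_{i=1}^d\rho(x_i,y_i),
\]
even when $A$ has no linear structure. The agents are divided into at most $G$ known groups, and the reader may take $G=1$. Let $\Sym$ be the set of permutations that preserve each group. It acts on $X$ by permuting coordinates. An \emph{equilibrium} is a fixed point of $F:X\to X$, and the solver is the iteration $x\mapsto F(x)$.

\begin{assumption}[Exchangeability]\label{ass:exch}
$F=\pi\circ\Phi$, where $\Phi:X\to X$ is fixed and $\pi$ is uniform on $\Sym$.
\end{assumption}

\begin{assumption}[Continuity]\label{ass:cont}
For all $x,y\in X$,
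\[
\|\Phi(x)-\Phi(y)\|\le\omega(\|x-y\|)+\kappa .
\]
Here $\kappa\ge0$, and $\omega$ is continuous, concave and nondecreasing with $\omega(0)=0$.
\end{assumption}

Both assumptions are in force throughout, and all maps are Borel. The modulus $\omega$ can be arbitrarily steep. The slack $\kappa$ allows a small fraction of agents to respond discontinuously.

We say that a claim holds \emph{with overwhelming probability} if there are $\kappa_0,c,C>0$ such that it fails with probability at most $Ce^{-cd}$ whenever $\kappa\le\kappa_0$. These constants may depend on $A$, $G$, $\omega$ and the parameters fixed in the statement. They never depend on $d$, on $\Phi$, or on the starts.

\begin{remark}[Priors]\label{rem:prior}
Suppose that under a prior the functions $F_1,\dots,F_d$ are exchangeable within groups. Then $F$ has the law of $\pi\circ F$, so the prior is a mixture of laws satisfying Assumption~\ref{ass:exch}. Assumption~\ref{ass:cont} is unaffected by permuting the equations, so conditioning on it preserves exchangeability. Since our bounds are uniform in $\Phi$, they hold under every such conditioned prior.
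\end{remark}

\subsection{Shuffled Restarts}
The \emph{histogram distance} between two profiles is
\[
W(x,y):=\min_{\sigma\in\Sym}\|x-\sigma y\|.
\]
By Birkhoff's theorem, it is the Wasserstein distance between the empirical distributions of $x$ and $y$ within each group, averaged with weights proportional to group size.

\begin{definition}[Designs]
A \emph{shuffled design} consists of starts $x^j=\sigma_j\bar x^j$, $j=1,\dots,n$. The profiles $\bar x^j$ are arbitrary, and the $\sigma_j$ are uniform on $\Sym$ and independent of each other and of $F$. A set of profiles is \emph{$\delta$-dense} if every profile is within histogram distance $\delta$ of one of its members. Let $N_d(\delta)$ be the smallest size of a $\delta$-dense set.
\end{definition}

A convenient random design is the following. Fix a law with full support on $G$-tuples of probability measures on $A$, such as independent Dirichlet processes whose base measure has full support. A \emph{two-stage start} draws such a tuple and then draws each coordinate independently from the measure of its group. Its law $\mu$ is $\Sym$-invariant, so independent two-stage starts form a mixture of shuffled designs.

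\begin{lemma}\label{lem:design}
Fix $\delta>0$.
\begin{enumerate}
\item[(i)] $N_d(\delta)$ is bounded in $d$.
\item[(ii)] There are $p>0$ and $N<\infty$ such that, for all large $d$, $\mu\{y:W(x,y)\le\delta\}\ge p$ for every $x$, and $n$ independent two-stage starts fail to be $\delta$-dense with probability at most $N(1-p)^n$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:design} gives the proof. With one group and $q$ actions, histograms form a simplex, and $N_d(\delta)$ has order $\delta^{-(q-1)}$ for large $d$.

\subsection{Stable Equilibria}
\begin{definition}[Stability]\label{def:stable}
Let $r\in(0,1]$, and let $\beta(t)>0$ tend to zero. An equilibrium $x^*$ is \emph{$(r,\beta)$-stable under} a map $S:X\to X$ if
\[
\|S^t(x)-x^*\|\le\beta(t)+\kappa\qquad\text{for all }t\ge1\text{ and all }x\text{ with }\|x-x^*\|\le r.
\]
When $S=F$ we call it \emph{$(r,\beta)$-stable}. A run \emph{reaches} such an equilibrium if it comes within distance $r$ of it.
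\end{definition}

For $\kappa=0$ this is uniform asymptotic stability, and a run that reaches $x^*$ converges to it. The definition says nothing about starts outside the ball.

\section{Inference}\label{sec:inference}

\subsection{Basins of Attraction}

\begin{theorem}[A stable equilibrium attracts its shuffles]\label{thm:basin}
Fix $0<r'<r\le1$, a rate $\beta$, a run length $m\ge1$ and $\varepsilon>0$. Let $x^0$ be a shuffled start. Under Assumptions~\ref{ass:exch} and~\ref{ass:cont}, with overwhelming probability, every $(r,\beta)$-stable equilibrium $x^*$ with $W(x^0,x^*)\le r'$ satisfies
\[
\|F^m(x^0)-x^*\|\le\frac{21}{r}\,\beta(m)+\varepsilon .
\]
\end{theorem}

\begin{proofsketch}
Let $D_m(x,y)$ be the expected distance after $m$ steps when the system is redrawn at every step. This is a pseudometric, and it is invariant under $\Sym$. Near a stable equilibrium, actual distances after $m$ steps agree with $D_m$. Hence $D_m$ is small near $x^*$, and by invariance it is small near every shuffle of $x^*$. A chain of $O(1/r)$ short steps leads from $x^*$ through its shuffles to $x^0$. See Appendix~\ref{app:basin}.
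\end{proofsketch}

The radius of attraction thus carries over from profiles to histograms, and the rate of convergence loses only the factor $21/r$.

\begin{corollary}[Finding all stable equilibria]\label{cor:all}
Fix $0<r'<r\le1$ and $\beta$, and choose $m$ with $\beta(m)\le r^2/42$.
\begin{enumerate}
\item[(i)] Take an $r'$-dense shuffled design of size $N_d(r')$. With overwhelming probability, every $(r,\beta)$-stable equilibrium is reached within $m$ steps by one of its runs.
\item[(ii)] There is $p>0$, independent of $d$, with the following property. With overwhelming probability, for every $(r,\beta)$-stable equilibrium, the starts that reach it within $m$ steps have $\mu$-measure at least $p/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:basin} with $\varepsilon=r/2$. Part (i) is a union bound over boundedly many starts. For (ii), take $p$ from Lemma~\ref{lem:design} with $\delta=r'$. By Fubini's theorem and Markov's inequality, the starts for which the conclusion of Theorem~\ref{thm:basin} fails have $\mu$-measure at most $p/2$, except with probability $2Ce^{-cd}/p$.
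\end{proof}

The count in part (i) can be improved only by a constant factor in the radius.

\begin{proposition}[Lower bound]\label{prop:lower}
Suppose $N_d(4r)\ge2$. There is a mixture of systems satisfying Assumptions~\ref{ass:exch} and~\ref{ass:cont}, with $\omega(s)=s/r$ and $\kappa=1/d$, with the following properties. Each system has two equilibria more than $4r$ apart, and each equilibrium attracts its $r$-ball in one step. Yet any $n$ starts independent of the system all lead to the same equilibrium with probability at least $1-n/(N_d(4r)-1)$.
\end{proposition}

\begin{proof}
Let $o$ be a constant profile. Extend it to a maximal set of profiles at mutual histogram distances above $4r$. This set is $4r$-dense, so it has at least $N_d(4r)$ members. Draw $v$ uniformly from the members other than $o$, and set
\begin{equation}\label{eq:bump}
\Phi_i(x)=\begin{cases}v_i&\text{if }W(x,v)\le r(1+i/d),\\ o_i&\text{otherwise.}\end{cases}
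\end{equation}
At most $d\|x-y\|/r+1$ of the thresholds separate $W(x,v)$ from $W(y,v)$, which gives the modulus. The map $F$ sends the $r$-ball around $\pi v$ to $\pi v$. It sends every $x$ with $W(x,v)>2r$ to $o$, and this includes the $r$-ball around $o$. Finally, each start is within $2r$ of at most one candidate for $v$.
\end{proof}

\begin{example}[Uniform restarts]\label{ex:uniform}
In \eqref{eq:bump} take $A=[0,1]$, $o=(0,\dots,0)$, $v=(1,\dots,1)$ and $r=1/8$. Every start with mean below $3/4$ goes to $o$. By Hoeffding's inequality, $n$ uniform starts all return $o$ with probability at least $1-ne^{-d/8}$. A two-stage start returns $v$ with probability bounded away from zero.
\end{example}

\subsection{Number of Equilibria}
We now turn to equilibria that the iteration need not be able to find. Let $H_n$ be the event that the runs agree:
\[
H_n:=\bigl\{\|F^m(x^j)-F^m(x^k)\|\le\varepsilon\text{ for all }j,k\le n\bigr\}.
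\]

\begin{definition}[Covered equilibria]\label{def:covered}
Fix one of the following three cases.
\begin{enumerate}
\item[(a)] \emph{Finite actions.} $A$ is finite. Every equilibrium is covered.
\item[(b)] \emph{A second solver.} Fix $r$, $\beta$ and a solver $S(x)=U(x,F(x))$. Here $U:X^2\to X$ is deterministic, commutes with $\Sym$, and has a fixed Lipschitz constant. The equilibria that are $(r,\beta)$-stable under $S$ are covered.
\item[(c)] \emph{Smooth equations with shocks.} Let $A=[0,1]$ and fix $b\in(0,1)$. Let $\Phi=f+\xi$, where $f:X\to[0,1-b]^d$ is a fixed $C^1$ map and the $\xi_i$ are uniform on $[0,b]$, independent of each other and of everything else. Probabilities include $\xi$. An equilibrium $x^*$ is covered if
\[
\frac1d\sum_{i=1}^d\log\max\bigl(1,|\nabla F_i(x^*)|_2\bigr)\le\kappa .
\]
\end{enumerate}
\end{definition}

Case (b) includes damped iteration on a convex action set. In case (c) every equilibrium is covered if $\sum_j(\partial_jF_i)^2\le1$ everywhere for each $i$. This is far weaker than the contraction condition $\sum_j|\partial_jF_i|<1$, and it allows multiple equilibria.

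\begin{theorem}[From agreement to uniqueness]\label{thm:unique}
Fix $m\ge1$, $\varepsilon>0$ and a case of Definition~\ref{def:covered}. Choose $\delta>0$ such that the $m$-fold iterate of $\omega$ satisfies $\omega^{\circ m}(\delta)\le\varepsilon/2$. There are $\kappa_0,c,C>0$, independent of $d$ and $\Phi$, with the following property. Under Assumptions~\ref{ass:exch} and~\ref{ass:cont} with $\kappa\le\kappa_0$, every $\delta$-dense shuffled design of size $n\ge2$ satisfies
\[
\PP\Bigl(H_n\text{ occurs and some covered equilibrium has }\|x^*-F^m(x^1)\|>4\varepsilon\Bigr)\le nCe^{-cd}.
\]
\end{theorem}

\begin{proofsketch}
Agreement of two independently shuffled runs forces $D_m$ to be small between a start and all of its shuffles. Every equilibrium is within $\delta$ of a shuffle of some start. For a covered equilibrium, $D_m$ predicts its actual distance from the output of that run. See Appendix~\ref{app:unique}.
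\end{proofsketch}

Combining the theorem with Lemma~\ref{lem:design} and Remark~\ref{rem:prior} gives a posterior statement about the problem itself.

\begin{corollary}[Posterior probability of another equilibrium]\label{cor:posterior}
In the setting of Theorem~\ref{thm:unique}, let the prior be any mixture of systems with common $\omega$ and common $\kappa\le\kappa_0$. Use $n\ge2$ independent two-stage starts, and let $\Pi$ be the joint law. There are $N$ and $p>0$, independent of $d$ and of the prior, such that for large $d$, whenever $\Pi(H_n)>0$,
\[
\Pi\bigl(\text{some covered equilibrium has }\|x^*-F^m(x^1)\|>4\varepsilon\bigm|H_n\bigr)\le\frac{N(1-p)^n+nCe^{-cd}}{\Pi(H_n)} .
\]
\end{corollary}

If $\Pi(H_n)$ stays away from zero, the bound falls exponentially in $n$ until it is exponentially small in $d$. This is consistent with the polynomial rates of \citet{nc}. Our event records that agreement occurred within $m$ steps, and our conclusion has a tolerance.

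\section{Application}\label{sec:application}

\subsection{Discrete Choice on a Directed Network}
Let $A$ be finite, with the discrete metric. Each agent draws a response rule and a set of agents to observe. The draws are independent across agents, from a law that depends only on the agent's group. Rules may mix conformity, congestion and anything else, and some agents may be more popular than others. The equations are then exchangeable within groups.

Let $k_j$ be the number of agents who observe $j$. By the Cauchy--Schwarz inequality,
\[
\|F(x)-F(y)\|\le\frac1d\sum_jk_j\,\mathbb I\{x_j\ne y_j\}\le\Bigl(\frac1d\sum_jk_j^2\Bigr)^{1/2}\|x-y\|^{1/2}.
\]
Assumption~\ref{ass:cont} therefore follows from a bound on the second moment of the degrees, which can be checked on the network at hand. Theorem~\ref{thm:unique} then applies to every equilibrium among the $|A|^d$ profiles.

With two actions and one group, $W(x,y)$ is the difference between the shares of ones. Starts with shares $1/22,3/22,\dots,21/22$, rounded to multiples of $1/d$, are $(1/22+1/d)$-dense. For large $d$, these eleven starts find all $(0.05,\beta)$-stable equilibria with overwhelming probability. By comparison, a ball of radius $0.05$ has uniform mass at most $2^{-0.71d}$.

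\subsection{Continuous Actions With Dense Spillovers}
Let $A=[0,1]$ and
\[
F_i(x)=g\Bigl(\theta_i+\frac{\alpha}{d}\sum_jx_j+\frac{\lambda}{\sqrt d}\sum_jZ_{ij}x_j\Bigr)+\xi_i .
\]
Here $g$ is $C^1$, takes values in $[0,1-b]$, and has $|g'|\le1$. The types $\theta_i$ are i.i.d., the $Z_{ij}$ are independent random signs, and the $\xi_i$ are shocks as in Definition~\ref{def:covered}(c). With probability tending to one, $Z$ has operator norm at most $3\sqrt d$. On that event Assumption~\ref{ass:cont} holds with $\omega(s)=(|\alpha|+3|\lambda|)\sqrt s$.

Each row of the Jacobian has Euclidean norm at most $|\lambda|+|\alpha|/\sqrt d$. So if $|\lambda|\le1$, every equilibrium is covered with $\kappa=|\alpha|/\sqrt d$. The aggregate feedback $\alpha$ can be any constant, including one large enough to create multiple equilibria.

\section{Limits of Restart-Based Inference}\label{sec:limits}

\subsection{Exchangeability}
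Assumption~\ref{ass:exch} permutes the equations while leaving their arguments in place. Within a group, how an agent responds must be unrelated to how others respond to that agent. This rules out strong reciprocity and strong dependence of $F_i$ on $x_i$. In particular, our theorems do not in general cover gradient descent, or the pricing iteration of \citet{morrow} studied by \citet{nc}.

Invariance of the prior under renaming the agents is not enough. In \eqref{eq:bump}, take $r=1/8$ and $v$ uniform on $\{0,1\}^d$. Replace $W(x,v)$ by $\|x-v\|$, assign the thresholds to agents at random, and let $F=\Phi$. This prior is invariant under renaming, and $v$ attracts its $r$-ball in one step. Yet any start independent of $v$ is sent to $o$ with probability at least $1-e^{-d/8}$. Hidden stable solutions also arise naturally in spin glasses, where interactions are symmetric \citep{huang}.

\subsection{Interpreting the Evidence}
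Uniqueness here is up to a tolerance in average distance. We do not exclude equilibria that differ from the output for a small fraction of the agents.

With a continuum of actions, we make no claim about equilibria outside Definition~\ref{def:covered}. In chaotic networks, unstable fixed points can have different statistics from trajectories \citep{stubenrauch}, so some restriction should be expected.

The number of restarts is independent of $d$, but it grows quickly as $r$ or $\delta$ shrinks, especially with a continuum of actions. The constants $c$ and $C$ from our proofs are also poor. The results justify restarts in large models, but they do not give usable error probabilities at moderate $d$.

\section{Conclusion}\label{sec:conclusion}
When equations are exchangeable and uniformly continuous, a uniformly stable equilibrium can be found by guessing its histogram. Agreement across a bounded set of histograms also rules out distant equilibria, including all unstable ones when actions are finite. In practice, this suggests randomizing the distribution from which each start is drawn, and reporting how many steps the runs took to agree.

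\appendix

\section{Decoupling Arguments}\label{app:decoupling}
This appendix compares the actual iteration with the redrawn one. We may always assume that $d$ is large, since bounded $d$ is absorbed into the constant $C$. The threshold $\kappa_0$ is always chosen last.

\subsection{Preliminaries}
Relabel the agents by $\pi^{-1}$. The system becomes $\pi^{-1}\circ F\circ\pi=\Phi\circ\pi$, and the starts become $\pi^{-1}\sigma_j\bar x^j$. These again form a shuffled design independent of the system. All our statements are unchanged by relabeling. So in all the appendices we take
\[
F=\Phi\circ\pi .
\]
In case (c) this reads $F(x)=f(\pi x)+\xi$. In every case,
\begin{equation}\label{eq:invariance}
F\circ\sigma\text{ has the same law as }F\qquad\text{for each }\sigma\in\Sym .
\end{equation}

Permutations and $F$ act on lists of profiles entry by entry. For pairs $z=(x,y)$ and $z'=(x',y')$, put
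\[
\|z-z'\|=\|x-x'\|+\|y-y'\|,\qquad W(z,z')=\min_{\sigma\in\Sym}\|z-\sigma z'\|.
\]
For a finite set $B\subseteq A$, let $[\cdot]$ round each coordinate to a nearest point of $B$. Let $\eta$ be the largest rounding error, and put $\hF(x)=[F(x)]$. We use three standard facts.

\emph{Orbits.} The $\Sym$-orbit of a list in $(B^d)^N$ is determined by the number of agents in each group with each value in $B^N$. Hence there are at most $(d+1)^{G|B|^N}$ orbits.

\emph{Covering.} For each $\delta>0$, the space $(X^2,W)$ is covered by a number of $\delta$-balls that is bounded in $d$. To see this, round to a fine $B$ and divide the counts just described by $d$. The resulting vectors lie in a simplex of fixed dimension. If two of them are at $\ell^1$-distance $s$, the corresponding pairs can be matched outside $sd/2$ agents, so their $W$-distance is at most $s$.

\emph{Concentration.} Let $\sigma$ be uniform on $\Sym$, and let $\xi$ be an independent vector with $d$ independent coordinates. Let $E$ be an event of probability at least $p$. Then, except with probability $Ce^{-cd}$, the pair $(\sigma,\xi)$ differs from some point of $E$ in at most $\delta d$ entries. The constants depend only on $p$ and $\delta$. This is the Azuma--Hoeffding inequality applied to the Hamming distance from $E$, revealing one entry at a time (\citealp{maurey}; \citealp[Ch.~4]{ledoux}).

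\subsection{Self-Describing Lists}
Let $F'$ be an independent copy of $F$. For pairs $z,z'$, define the deterministic quantity
\[
\Delta(z,z'):=\EE\,W(F'(z),z').
\]
It is $1$-Lipschitz in $z'$ with respect to $W$. By \eqref{eq:invariance} it depends on $z$ only through its orbit. Assumption~\ref{ass:cont} then gives
\begin{equation}\label{eq:Delta}
|\Delta(z,z')-\Delta(\tilde z,z')|\le2\omega(W(z,\tilde z))+2\kappa .
\end{equation}
Call a pair $z$ \emph{$a$-typical} if $\Delta(z,F(z))\le a$. Call a list $a$-typical if every pair of its entries is.

\begin{lemma}\label{lem:fixed}
Fix $a>0$. Any deterministic pair $z$ is $a$-typical with overwhelming probability, uniformly in $z$.
\end{lemma}

\begin{proof}
By the covering fact, some $W$-ball of radius $a/8$, with center $\bar z$, contains $F(z)$ with probability bounded below independently of $d$ and $z$. Changing $\delta d$ entries of $(\pi,\xi)$ moves $F(z)$ by at most $2\omega(\delta)+2\kappa+2\delta$. This is at most $a/8$ when $\delta$ and $\kappa$ are small. By concentration, $W(F(z),\bar z)\le a/4$ except with probability $Ce^{-cd}$, and the same holds for $F'$. On this event for $F$, we get $\Delta(z,F(z))\le a/2+2Ce^{-cd}\le a$.
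\end{proof}

\begin{lemma}[Self-describing lists are typical]\label{lem:self}
For each $a>0$ there is $h>0$, depending only on $a$, $A$, $G$ and $\omega$, with the following property. Fix $N$, $K$ and a set $B$ with $\eta\le a/8$. Let $\Dec$ be a deterministic rule that assigns to each $y\in(B^d)^N$ a set $\Dec(y)\subseteq(B^d)^N$ of at most $Ke^{hd}$ lists. Then, with overwhelming probability, uniformly in $\Dec$, every list $q$ with $q\in\Dec(\hF(q))$ is $a$-typical.
\end{lemma}

\begin{proof}
Let $c,C$ be the constants of Lemma~\ref{lem:fixed} for $a/2$, and put $h=c/2$. For an orbit $\tau$ and any $q\in\tau$, define
\[
E_\tau=\bigl\{y\in(B^d)^N:\Delta\bigl((q^j,q^k),(y^j,y^k)\bigr)>3a/4\text{ for some }j,k\bigr\},
\]
and let $P_\tau$ be the law of $\hF(q)$. By \eqref{eq:invariance}, neither depends on the choice of $q\in\tau$.

Rounding moves a pair by at most $a/4$. So a list $q\in\tau$ that is not $a$-typical has $\hF(q)\in E_\tau$, and a list with $\hF(q)\in E_\tau$ is not $(a/2)$-typical. In particular $P_\tau(E_\tau)\le N^2Ce^{-cd}$. The expected number of lists that violate the claim is therefore at most
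\[
\sum_\tau\sum_{y\in E_\tau}\ \sum_{q\in\Dec(y)\cap\tau}P_\tau(y)\ \le\ (d+1)^{G|B|^N}\,Ke^{hd}\,N^2Ce^{-cd}.
\]
This is exponentially small in $d$.
\end{proof}

It matters below that $h$ does not depend on $N$ or $B$.

\subsection{Tracking}
Let $\tF_t$ be the composition of $t$ independent copies of $F$. For $m\ge1$, define
\[
D_m(x,y):=\EE\|\tF_m(x)-\tF_m(y)\| .
\]
This is a deterministic pseudometric, and $D_m(\sigma x,\sigma y)=D_m(x,y)$ by \eqref{eq:invariance}. Let $\omega_m$ be the $m$-fold iterate of $\omega+\kappa$. Both $D_m(x,y)$ and $\|F^m(x)-F^m(y)\|$ are at most $\omega_m(\|x-y\|)$. Call $(x,y)$ \emph{$\varepsilon$-tracked} if
\[
\bigl|\,\|F^m(x)-F^m(y)\|-D_m(x,y)\bigr|\le\varepsilon .
\]

\begin{lemma}\label{lem:track}
Given $m$ and $\varepsilon$, there is $a>0$ such that the following holds when $\kappa\le a$. Let $z^0,\dots,z^m$ be pairs. Suppose that, for each $t<m$, the pair $z^t$ is $a$-typical and $\|z^{t+1}-F(z^t)\|\le a$. Then every pair $z$ with $\|z-z^0\|\le a$ is $\varepsilon$-tracked.
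\end{lemma}

\begin{proof}
Hold the $z^t$ fixed, and let $e_t=\EE\,W(\tF_t(z^0),z^t)$, so that $e_0=0$. The hypotheses give $\Delta(z^t,z^{t+1})\le2a$. By \eqref{eq:Delta} and Jensen's inequality,
\[
e_{t+1}=\EE\,\Delta(\tF_t(z^0),z^{t+1})\le2\omega(e_t)+4a .
\]
Thus $e_m\to0$ as $a\to0$. The function $(x,y)\mapsto\|x-y\|$ is $1$-Lipschitz for $W$. So $D_m(z^0)$ is within $e_m$ of the distance between the two entries of $z^m$. By Assumption~\ref{ass:cont}, $\|F^m(z)-z^m\|$ and $|D_m(z)-D_m(z^0)|$ also tend to zero with $a$. All these bounds depend only on $a$, $m$ and $\omega$.
\end{proof}

The \emph{rounded run} of $x$ is the list $[x],\hF([x]),\dots,\hF^{m-1}([x])$. If $\eta\le a/8$ and an $a$-typical list contains the rounded runs of $x$ and $y$, then $(x,y)$ is $\varepsilon$-tracked by Lemma~\ref{lem:track}.

\begin{proposition}[Tracking near a stable equilibrium]\label{prop:stable}
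Fix $m$, $\varepsilon$ and $L$, and fix $r$, $\beta$ and $S$ as in Definition~\ref{def:covered}(b). Let $v_1,\dots,v_L:X\to X$ be deterministic maps. With overwhelming probability, uniformly in these maps, the following holds. For every equilibrium $x^*$ that is $(r,\beta)$-stable under $S$, there is $y$ with $\|y-x^*\|\le\varepsilon$ such that all pairs $(v_j(y),v_k(y))$ are $\varepsilon$-tracked.
\end{proposition}

\begin{proof}
\emph{Step 1: choose the constants.}
Take $a$ from Lemma~\ref{lem:track} and then $h$ from Lemma~\ref{lem:self}. Let $\alpha_1,\dots,\alpha_M$ be an $(r/2)$-net of $A$. For $R\in[r/2,r]$, let $\Gamma_R$ replace each coordinate of a profile by the first $\alpha_k$ at distance at most $R$ from it. Choose $\gamma\in(0,1/2)$ with
\[
-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)+\gamma\log M\le h .
\]
A Hamming ball of radius $\gamma d$ in $\{\alpha_1,\dots,\alpha_M\}^d$ then has at most $e^{hd}$ points. Put $\nu=\gamma r/(8M)$ and $\varepsilon_1=\min(\varepsilon,\gamma\nu/2)$. Choose $T$ with $\omega(2\beta(T))\le\varepsilon_1/2$.

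For a profile $u^0$, define $u^{t+1}=[U(u^t,\hF(u^t))]$. Choose $B$ containing the net, with $\eta\le a/8$. Take $\eta$ and $\kappa_0$ so small that $\eta+\kappa\le\varepsilon_1/2$ and
\[
\|u^T-S^T(u^0)\|+\kappa\le\beta(T)\qquad\text{for every }u^0.
\]
This is possible because $T$ is fixed, $U$ is Lipschitz and Assumption~\ref{ass:cont} holds.

\emph{Step 2: recover a coarse rounding from the solver's output.}
Let $x^*$ be stable under $S$. Call agent $i$ \emph{borderline} if $|\rho(x_i^*,\alpha_k)-R|\le\nu$ for some $k$. For $R$ uniform on $[r/2,r]$, each agent is borderline with probability at most $4M\nu/r=\gamma/2$. Fix an $R$ with at most $\gamma d/2$ borderline agents.

Put $u^0=\Gamma_R(x^*)$ and $y=\hF(u^T)$. Since $\|u^0-x^*\|\le r$, stability gives $\|u^T-x^*\|\le2\beta(T)$. Since $F(x^*)=x^*$,
\[
\|y-x^*\|\le\eta+\omega(2\beta(T))+\kappa\le\varepsilon_1 .
\]
Hence at most $\gamma d/2$ agents have $\rho(y_i,x_i^*)>\nu$. For any other agent who is not borderline, $\Gamma_R$ takes the same value at $y_i$ and at $x_i^*$. So $u^0$ differs from $\Gamma_R(y)$ in at most $\gamma d$ coordinates.

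\emph{Step 3: form a self-describing list.}
Let $q$ consist of $u^0,\dots,u^T$ and the rounded runs of $v_1(y),\dots,v_L(y)$. The list $\hF(q)$ contains $y$ in a known position. Because $y\in B^d$, the profile $\Gamma_R(y)$ takes at most $M|B|+1$ values as $R$ varies. By Step 2, this leaves at most $(M|B|+1)e^{hd}$ candidates for $u^0$. Given $u^0$ and $\hF(q)$, all other entries of $q$ are determined.

This procedure defines a deterministic rule $\Dec$, the same for all $x^*$, with $q\in\Dec(\hF(q))$. By Lemma~\ref{lem:self}, all such lists are $a$-typical with overwhelming probability. Lemma~\ref{lem:track} completes the proof.
\end{proof}

\begin{proposition}[Tracking covered equilibria]\label{prop:covered}
Fix $m$, $\varepsilon$ and a case of Definition~\ref{def:covered}. Let $x^0,x^1$ be deterministic profiles. With overwhelming probability, uniformly in these profiles, $(x^0,x^1)$ is $\varepsilon$-tracked, and so is $(x^0,x^*)$ for every covered equilibrium $x^*$.
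\end{proposition}

\begin{proof}
The list formed by the rounded runs of $x^0$ and $x^1$ is determined by its image under $\hF$. Lemmas~\ref{lem:self} and~\ref{lem:track} give the first claim.

In case (a), take $B=A$. The run of $x^*$ is constant and equals its own image. So the runs of $x^0$ and $x^*$ also form a list determined by its image, and the same two lemmas apply.

In case (b), apply Proposition~\ref{prop:stable} with $v_1(y)=x^0$, $v_2(y)=y$ and a tolerance $\varepsilon'$. Replacing $y$ by $x^*$ shows that $(x^0,x^*)$ is $(\varepsilon'+2\omega_m(\varepsilon'))$-tracked. This suffices when $\varepsilon'$ and $\kappa$ are small.

Case (c) is proved in Appendix~\ref{app:smooth}.
\end{proof}

\section{Inference Arguments}

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}
Part (i) follows from the covering fact of Appendix~\ref{app:decoupling}.

For (ii), fix $x$. The space of $G$-tuples of probability measures on $A$ is compact, and the first-stage law has full support. So, with probability at least some $p_0>0$ independent of $x$ and $d$, each drawn measure is within Wasserstein distance $\delta/4$ of the histogram of $x$ in its group.

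Now consider the weighted Wasserstein distance between the drawn measures and the histograms of the start. Rounding to a finite set $B$ shows that its conditional mean is at most $2\eta+\sqrt{G|B|/d}$. For fine $B$ and large $d$, this is at most $\delta/8$. By Markov's inequality, $\mu\{y:W(x,y)\le\delta/2\}\ge p:=p_0/2$. A union bound over a smallest $(\delta/2)$-dense set gives the last claim, with $N=\sup_dN_d(\delta/2)$. \qed

\subsection{Proof of Theorem~\ref{thm:basin}}\label{app:basin}
Condition on $x^0$. Let $K=\lceil8/r\rceil$ and assume $d\ge K$.

For each profile $y$, choose $\sigma\in\Sym$ with $\|\sigma y-x^0\|=W(y,x^0)$. Write $\sigma$ as a product of at most $d$ transpositions in $\Sym$, and apply them in $K$ batches of at most $\lceil d/K\rceil$. This gives profiles $w_l=\tau_ly$ with $\tau_l\in\Sym$, for $0\le l\le K$, such that $w_0=y$, $w_K=\sigma y$ and
\[
\|w_{l+1}-w_l\|\le4/K\le r/2\qquad(l<K).
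\]
Put $w_{K+1}=x^0$, and define $v_l(y)=\tau_l^{-1}w_{l+1}$ for $0\le l\le K$. By the triangle inequality and the invariance of $D_m$,
\begin{equation}\label{eq:chain}
D_m(y,x^0)\le\sum_{l=0}^KD_m(w_l,w_{l+1})=\sum_{l=0}^KD_m(y,v_l(y)).
\end{equation}

Apply Proposition~\ref{prop:stable}, with $S=F$ and a tolerance $\varepsilon'\le(r-r')/2$, to the maps $v_0,\dots,v_K$, the identity and the constant map $x^0$. Let $x^*$ be as in the theorem, and let $y$ be the profile that the proposition provides.

For $l<K$ we have $\|v_l(y)-x^*\|\le r/2+\varepsilon'\le r$. Also,
\[
\|v_K(y)-x^*\|\le W(y,x^0)+\varepsilon'\le r'+2\varepsilon'\le r .
\]
By stability, $F^m(y)$ and every $F^m(v_l(y))$ lie within $\beta(m)+\kappa$ of $x^*$. Tracking then gives $D_m(y,v_l(y))\le2\beta(m)+2\kappa+\varepsilon'$. Using \eqref{eq:chain} and the tracking of $(y,x^0)$,
\[
\|F^m(x^0)-x^*\|\le D_m(y,x^0)+\varepsilon'+\beta(m)+\kappa\le(2K+3)\bigl(\beta(m)+\kappa+\varepsilon'\bigr).
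\]
Finally, $2K+3\le21/r$. It remains to choose $\varepsilon'$ and $\kappa_0$ at most $r\varepsilon/42$. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
Put $\varepsilon'=\varepsilon/20$. Take $\kappa_0$ small enough that $\omega_m(\delta)\le3\varepsilon/4$. For each $j$ let $j'=j+1$, with $n'=1$, and define
\[
\varphi_j(x)=\EE_\sigma D_m(x,\sigma\bar x^{j'}),\qquad\sigma\text{ uniform on }\Sym .
\]
The function $\varphi_j$ is $\Sym$-invariant. For each $j$, the following three statements hold with overwhelming probability:
\begin{enumerate}
\item $(x^j,x^{j'})$ is $\varepsilon'$-tracked;
\item $(x^j,x^*)$ is $\varepsilon'$-tracked for every covered equilibrium $x^*$;
\item $|D_m(x^j,x^{j'})-\varphi_j(x^j)|\le\varepsilon'$.
\end{enumerate}
The first two follow from Proposition~\ref{prop:covered} after conditioning on the starts. For the third, condition on $x^j$. Changing $sd$ entries of $\sigma_{j'}$ changes $D_m(x^j,x^{j'})$ by at most $\omega_m(s)$, which is at most $\varepsilon'/3$ for small $s$ and $\kappa$. By concentration, this variable is within $\varepsilon'/3$ of its median with overwhelming probability. It is bounded by one, so for large $d$ its mean is within $2\varepsilon'/3$ of the median.

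Suppose that all three statements hold for every $j$, and that $H_n$ occurs. Then $\varphi_j(x^j)\le\varepsilon+2\varepsilon'$. Averaging the triangle inequality gives, for every $\tau\in\Sym$,
\[
D_m(x^j,\tau x^j)\le\varphi_j(x^j)+\varphi_j(\tau x^j)\le2\varepsilon+4\varepsilon' .
\]
Let $x^*$ be covered. Since the design is $\delta$-dense, there are $j$ and $\tau$ with $\|x^*-\tau x^j\|\le\delta$. As $F^m(x^*)=x^*$,
\[
\|F^m(x^j)-x^*\|\le D_m(x^j,\tau x^j)+D_m(\tau x^j,x^*)+\varepsilon'\le2\varepsilon+5\varepsilon'+\omega_m(\delta)\le3\varepsilon .
\]
One more use of $H_n$ gives $\|F^m(x^1)-x^*\|\le4\varepsilon$. \qed

\section{Smooth Systems}\label{app:smooth}
This appendix proves case (c) of Proposition~\ref{prop:covered}. We replace the discrete count in Lemma~\ref{lem:self} by the area formula. This introduces a Jacobian determinant, which we bound first.

\subsection{A Determinant Bound}
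\begin{lemma}\label{lem:det}
Partition $\{1,\dots,d\}$ into at most $L$ blocks. Let $\sigma$ be a uniform permutation matrix preserving each block. For every real $d\times d$ matrix $M$ with rows $M_i$,
\[
\EE\,|\det(I-M\sigma)|\le(2d+2)^{2L}\,\mathcal M,\qquad\text{where }\mathcal M:=\prod_{i=1}^d\max(1,|M_i|_2).
\]
\end{lemma}

\begin{proof}
We start from the identity
\[
\det(I-M\sigma)=\sum_k(-1)^k\tr\bigl(\Lambda^kM\,\Lambda^k\sigma\bigr).
\]
The exterior algebra of $\R^d$ has an orthonormal basis indexed by subsets $J\subseteq\{1,\dots,d\}$. Sort these subsets by the numbers $k_1,k_2,\dots$ of their elements in the blocks, whose sizes are $n_1,n_2,\dots$. This splits the algebra into at most $(d+1)^L$ invariant subspaces $E\cong\bigotimes_l\Lambda^{k_l}\R^{n_l}$.

Let $V\subset\R^n$ be the subspace of vectors with zero sum. Then $\Lambda^k\R^n\cong\Lambda^kV\oplus\Lambda^{k-1}V$. Each nonzero summand is an absolutely irreducible representation of the symmetric group \citep[Prop.~3.12]{fulton}, and its dimension is at least $\binom nk/n$. So each $E$ is an orthogonal sum of at most $2^L$ absolutely irreducible subspaces $E'$, each with $\dim E'\ge d^{-L}\dim E$.

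Let $M'$ be the compression of $\Lambda^kM$ to $E'$. By the Cauchy--Binet formula and Hadamard's inequality,
\[
\|M'\|_{\mathrm{HS}}^2\le\sum_{J\text{ indexing }E}\ \sum_{|J'|=|J|}\det(M_{J,J'})^2\le\mathcal M^2\dim E .
\]
The contribution of $E'$ to the trace is $\tr(M'\sigma|_{E'})$. By Schur orthogonality, its second moment is $\|M'\|_{\mathrm{HS}}^2/\dim E'$, which is at most $d^L\mathcal M^2$. Summing square roots over the at most $(2d+2)^L$ subspaces $E'$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:covered} in Case (c)}
Take $a$ from Lemma~\ref{lem:track}, and fix $B\subset[0,1]$ with $\eta\le a/8$. Let $u^t=\hF^t([x^0])$. By Lemma~\ref{lem:track}, it suffices to show that, with overwhelming probability, $(u^t,x^*)$ is $a$-typical for all $t<m$ and all covered $x^*$.

Let $c_1,C_1$ be the constants of Lemma~\ref{lem:fixed} for $a/4$. Divide $[0,1]$ into cells of equal length $\theta$, and let $\langle\cdot\rangle$ round to their midpoints. Put $\zeta=\theta(m|B|+2)/b$. Choose $\theta$ and then $\kappa_0$ so small that
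\begin{equation}\label{eq:small}
2\omega(\theta)+2\kappa+\eta+\theta\le\frac a4,\qquad\zeta\le\frac{c_1}2,\qquad2\zeta^{a/8}\le e^{-c_1},\qquad\kappa\le\frac{c_1}4 .
\end{equation}

\emph{Step 1: discretize the bad event.}
An \emph{array} is a list $\ell=(u^0,\dots,u^m,w)$, where each $u^t$ lies in $B^d$ and $w$ is a profile of midpoints. Call it \emph{admissible} if $u^0=[x^0]$. An admissible array is determined by its \emph{output} $y(\ell)=(u^1,\dots,u^m,w)$. Let $Q_\ell=\{x:\langle x\rangle=w\}$, a cube of volume $\theta^d$. With $L=G|B|^{m+1}/\theta$, there are at most $(d+1)^L$ orbits of arrays.

For the orbit $\tau$ of $\ell$ and any list $y=(y^1,\dots,y^{m+1})$, put
\[
\Delta_\tau(y)=\max_{t<m}\Delta\bigl((u^t,w),(y^{t+1},y^{m+1})\bigr).
\]
Call $\ell$ \emph{bad} if it is admissible and $\Delta_\tau(y(\ell))>3a/4$.

To an equilibrium $x^*$ attach the array formed by the actual run $u^0,\dots,u^m$ and $\langle x^*\rangle$. If some pair $(u^t,x^*)$ is not $a$-typical, then this array is bad, by \eqref{eq:Delta} and \eqref{eq:small}. Let $Z$ be the number of covered equilibria with a bad array. We bound $\EE Z$.

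\emph{Step 2: integrate out the shocks.}
For a list $q=(q^0,\dots,q^m)$ and $s\in[0,b]$, define
\[
\psi_i^q(s)=\bigl([f_i(q^0)+s],\dots,[f_i(q^{m-1})+s],\langle f_i(q^m)+s\rangle\bigr).
\]
Let $p_i^q$ be the law of $\psi_i^q(\xi_i)$. Let $\bar p_i^q$ give mass $\theta/b$ to every value of $\psi_i^q$. Each value is taken on a set of length at most $\theta$, so $p_i^q\le\bar p_i^q$. Each component of $\psi_i^q$ is nondecreasing, so there are at most $b/\theta+m|B|+2$ values. Hence $\bar p_i^q$ has total mass at most $1+\zeta$. Write $P^q$ and $\bar P^q$ for the two product measures over agents.

Given $\pi$, a profile $x$ is an equilibrium exactly when $\xi=x-f(\pi x)$. Put $q(\ell,x)=(u^0,\dots,u^{m-1},x)$. If $x$ is an equilibrium with array $\ell$, then $x\in Q_\ell$ and $\bar P^{\pi q(\ell,x)}(y(\ell))=(\theta/b)^d$. The density of $\xi$ is $b^{-d}$. The area formula for $x\mapsto x-f(\pi x)$ therefore gives
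\begin{equation}\label{eq:area}
\EE Z\le\sum_{\ell\text{ bad}}\EE\Bigl[\bar P^{\pi q(\ell,x)}(y(\ell))\;\bigl|\det(I-Df(\pi x)\,\pi)\bigr|\;\chi(\pi x)\Bigr].
\end{equation}
In the term for $\ell$, the profile $x$ is uniform on $Q_\ell$ and independent of $\pi$. The function $\chi$ is the indicator that $\prod_i\max(1,|\nabla f_i|_2)\le e^{\kappa d}$.

\emph{Step 3: average the determinant.}
The permutations $\sigma\in\Sym$ that fix $\ell$ are those preserving each block of a partition with at most $L$ blocks. They map $Q_\ell$ to itself. For each of them, $(\pi\sigma,\sigma^{-1}x)$ has the same law as $(\pi,x)$. This substitution leaves $\pi x$ and $\pi q(\ell,x)$ unchanged, and it replaces the determinant by $\det(I-Df(\pi x)\pi\sigma)$.

Average over $\sigma$, and apply Lemma~\ref{lem:det} to $M=Df(\pi x)\pi$. Then \eqref{eq:area} gives
\begin{equation}\label{eq:nodet}
\EE Z\le(2d+2)^{2L}e^{\kappa d}\sum_{\ell\text{ bad}}\EE\,\bar P^{\pi q(\ell,x)}(y(\ell)).
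\end{equation}

\emph{Step 4: sum within an orbit.}
The law of $\pi q(\ell,x)$ depends only on the orbit $\tau$ of $\ell$. Fix a representative $\bar\ell\in\tau$, and let $\bar q=q(\bar\ell,\bar x)$ with $\bar x$ uniform on $Q_{\bar\ell}$. Distinct bad arrays have distinct outputs. So the terms in \eqref{eq:nodet} that come from $\tau$ sum to at most
\[
\EE\,\bar P^{\pi\bar q}(\Delta_\tau>3a/4).
\]

First consider the same expression with $P$ in place of $\bar P$. Under $\EE P^{\pi\bar q}$, the list $y$ is a rounding of $F(\bar q)$, where $\bar q$ is independent of $F$. By \eqref{eq:Delta} and \eqref{eq:small}, the inequality $\Delta_\tau(y)>a/2$ forces one of $m$ pairs from $\bar q$ not to be $(a/4)$-typical. Lemma~\ref{lem:fixed} gives
\[
\EE\,P^{\pi\bar q}(\Delta_\tau>a/2)\le mC_1e^{-c_1d}.
\]

Now write $\bar p_i=p_i+e_i$, where $e_i$ is a nonnegative measure of mass at most $\zeta$. Expand the product measure according to the set $J$ of agents who receive $e_i$. If $|J|\le ad/8$, changing the entries of the agents in $J$ changes $\Delta_\tau$ by at most $a/4$. Such a term therefore gives the event $\{\Delta_\tau>3a/4\}$ mass at most $\zeta^{|J|}P^{\pi\bar q}(\Delta_\tau>a/2)$. The remaining terms have total mass at most $2^d\zeta^{ad/8}$. By \eqref{eq:small},
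\[
\EE\,\bar P^{\pi\bar q}(\Delta_\tau>3a/4)\le(1+\zeta)^dmC_1e^{-c_1d}+e^{-c_1d}\le(mC_1+1)e^{-c_1d/2}.
\]
Summing over the orbits in \eqref{eq:nodet},
\[
\PP(Z\ge1)\le\EE Z\le(2d+2)^{3L}(mC_1+1)\,e^{-c_1d/4}.
\]
Since $L$ does not depend on $d$, this is exponentially small. \qed

\end{document}
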